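\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\bigO}{\mathcal{O}}

\title{\LARGE Riemannian Mirror Descent by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian Mirror Descent (RMD) is a first-order method that takes each gradient step in a local reparameterization of a manifold. Jiang, Shi and Tan proved four convergence rates for it, covering exact and stochastic gradients and nonconvex and geodesically convex objectives. This paper gives one short, self-contained proof of all four. We regard the reparameterization as a relative error in the gradient and absorb this error by completing a square. Summing the resulting inequality gives the nonconvex rates, and a scalar induction gives the convex rates. The argument also admits a wider range of step sizes, and in the stochastic convex case its noise term does not grow with the number of iterations.
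\end{abstract}

\textbf{Keywords:} Mirror descent, Riemannian optimization, Retraction, Inexact gradient, Last-iterate convergence

\textbf{MSC codes:} 65K05, 90C15, 90C30

\section{Introduction}

We consider first-order methods for the problem
\[
\min_{x\in\M} f(x),
\]
in which the objective $f$ has a Lipschitz gradient on a complete Riemannian manifold $\M$. Eigenvalue computation and other problems with orthogonality constraints are typical instances.

In Euclidean space, the Mirror Descent method of Nemirovski and Yudin \cite{NY} chooses a convex potential $\psi$ and iterates
\[
\nabla\psi(x_{t+1})=\nabla\psi(x_t)-\eta\nabla f(x_t).
\]
Raskutti and Mukherjee \cite{RM} interpreted this update as a Riemannian gradient step in the variable $\nabla\psi(x)$. Starting from that interpretation, Jiang, Shi and Tan \cite{JST} replaced $\nabla\psi$ by local diffeomorphisms of $\M$ and obtained Riemannian Mirror Descent (RMD) and its stochastic version (SRMD). Their framework includes geodesic gradient descent \cite{ZS} and the Cayley-transform method of Wen and Yin \cite{WY}. After $T$ iterations, their main theorems bound the average squared gradient norm by $\bigO(1/T)$ for RMD and $\bigO(T^{-1/2})$ for SRMD. Under geodesic convexity, they bound the final objective error by $\bigO(1/T)$ and $\bigO(T^{-1/3})$, respectively.

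The proof in \cite{JST} has two stages, each carried out once for RMD and once for SRMD. The first stage compares the actual step with a geodesic step. It estimates the inner product of their difference with the gradient, estimates the length of the actual step, and then removes a quartic term by an extra restriction on $\eta$. The second stage, for convex objectives, sums the increments of a time-weighted potential, as in Srinivasan and Wilson \cite{SW}. One could also use the framework of Boumal, Absil and Cartis \cite{BAC}. That framework assumes a quadratic bound for $f$ along the retraction, and the direct verification of this bound repeats the estimates of the first stage.

The ingredients of our proof come from earlier work. Bonnabel \cite{Bon} and Durmus et al.\ \cite{DJMSW} analyzed retraction schemes as perturbations of geodesic schemes. Completing the square is a standard device for inexact Euclidean gradients. The closest statement to our Lemma~\ref{lem:step} is the descent lemma of Ajalloeian and Stich \cite[Section~4.1]{AS}, where the bias is a function of the current point; our error also depends on the sample, so we complete the square before taking expectations. Reducing a convex rate to a quadratic recursion is classical, see Nesterov \cite[Section~2.1.5]{Nes}. Fatkhullin et al.\ \cite{FEHK} studied the noisy recursion through its stationary point, and the exponent $1/3$ appears there and in the Euclidean work that they survey. Our contribution is to combine these devices so that most of the estimates described above are not needed. Specifically:

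\begin{itemize}
\item We prove Theorems~1 and~2 of \cite{JST} from a single one-step inequality. Neither the inner product nor the step length is estimated, no quartic term arises, and no weighted potential is used.
\item We separate the conditions on the step size into one for the objective, one for the regularity of the retraction, and one for its radius. The restriction $\eta<2/G$ and the mixed term $L_fL_\Phi^2$ of \cite{JST} disappear. An example shows that the regularity condition is sharp.
\item For SRMD with a convex objective, we obtain the bound $\bigO(1/(\eta T)+\sigma\sqrt{\eta})$, where $\sigma^2$ bounds the variance. It implies the bound $\bigO(1/(\eta T)+\eta^2T\sigma^2)$ of \cite{JST}.
\end{itemize}

\textbf{Outline.} Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:algo} describes the algorithms and states the theorems, Section~\ref{sec:proof} proves them, and Section~\ref{sec:con} contains closing comments.

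\section{Notation and Geometric Background}\label{sec:pre}

Throughout, $\M$ is connected and complete, with distance $d_\M$, tangent spaces $\Tan_x\M$, exponential map $\Exp$ and injectivity radius $\mathrm{inj}(\M)$. The Riemannian gradient is $\nabla f$. We omit the base point from inner products and norms. The following three definitions are those used in \cite{JST}.

\begin{definition}\label{def:retraction}
A retraction is a differentiable map $(x,u)\mapsto R_x(u)$ from the tangent bundle to $\M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{Id}$. It is $L_\Phi$-regular within radius $r$ if the following holds at every $x$. The ball $\{\|u\|\leqslant r\}$ is mapped by $R_x$ into a geodesic ball about $x$ of radius less than $\mathrm{inj}(\M)$, the map $\Phi_x=\Exp_x^{-1}\circ R_x$ is $C^2$ on $\{\|u\|\leqslant r\}$, and
\[
\|D^2\Phi_x(su)[u,u]\|\leqslant L_\Phi\|u\|^2\qquad\text{for } \|u\|\leqslant r,\ s\in[0,1].
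\]
\end{definition}

\begin{definition}\label{def:convex}
A set $A\subseteq\M$ is geodesically convex if it contains every minimizing geodesic $\gamma:[0,1]\to\M$ whose endpoints lie in $A$. The function $f$ is geodesically convex on $A$ if $f(\gamma(s))\leqslant(1-s)f(\gamma(0))+sf(\gamma(1))$ for all such $\gamma$ and all $s\in[0,1]$.
\end{definition}

\begin{definition}\label{def:smooth}
A differentiable function $f$ is $L$-smooth if $\|\Gamma_x^y\nabla f(x)-\nabla f(y)\|\leqslant L\,d_\M(x,y)$ whenever $\Gamma_x^y$ is parallel transport along a minimizing geodesic from $x$ to $y$.
\end{definition}

\section{Riemannian Mirror Descent: Algorithms and Main Results}\label{sec:algo}

\subsection{Algorithm and Motivation}

At iteration $t$, RMD selects a diffeomorphism $\varphi_t$ from a neighborhood of $x_t$ onto a manifold $\M_t$, together with a retraction $R^t$ on $\M_t$. It pushes the gradient forward, retracts on $\M_t$, and returns to $\M$. With initial point $x_0$ and constant step size $\eta$, the update for $t=0,\dots,T-1$ is
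\begin{equation}\label{eq:rmd}
x_{t+1}=\hat R^t_{x_t}\big(-\eta\nabla f(x_t)\big),\qquad
\hat R^t_x(u)=\varphi_t^{-1}\Big(R^t_{\varphi_t(x)}\big(D\varphi_t(x)[u]\big)\Big).
\end{equation}
We work under the four assumptions of \cite{JST}.

\begin{assumption}\label{asp:R}
Each $\hat R^t$ is a retraction that is $L_\Phi$-regular within radius $r$.
\end{assumption}

\begin{assumption}\label{asp:A}
The iterates $x_1,\dots,x_T$ and a minimizer $x^*$ of $f$ lie in a fixed compact, geodesically convex set $A$. We write $d_A$ for its diameter.
\end{assumption}

\begin{assumption}[Smoothness]\label{asp:L}
For some $L_f>0$, the function $f$ is $L_f$-smooth.
\end{assumption}

\begin{assumption}[Bounded Gradient]\label{asp:G}
For some $G>0$, we have $\|\nabla f\|\leqslant G$ on $\M$.
\end{assumption}

Our requirement on the step size $\eta>0$ is
\begin{equation}\label{eq:eta}
\lambda:=\eta L_f<1,\qquad \kappa:=\frac{\eta L_\Phi G}{2}<1,\qquad \eta G\leqslant r.
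\end{equation}
We also put $c=\eta(1-\kappa^2)/2>0$.

The number $\kappa$ bounds the relative error caused by the reparameterization. With $g=\nabla f(x_t)$, we will see that \eqref{eq:rmd} has the form $x_{t+1}=\Exp_{x_t}(-\eta(g+e))$, where $\|e\|\leqslant\kappa\|g\|$. Smoothness and $\lambda<1$ then give
\[
f(x_{t+1})-f(x_t)\leqslant\frac\eta2\Big(\|g+e\|^2-2\langle g,g+e\rangle\Big)
=\frac\eta2\Big(\|e\|^2-\|g\|^2\Big)\leqslant-c\|g\|^2 .
\]
The step length and the inner product cancel against each other, and $\langle g,e\rangle$ drops out exactly. This leads to the first theorem.

\begin{theorem}[Rates for RMD]\label{thm:rmd}
Let Assumptions~\ref{asp:R}--\ref{asp:G} and \eqref{eq:eta} hold. The iterates \eqref{eq:rmd} satisfy the following bounds.
\begin{enumerate}
\item (Nonconvex case)
\[
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\leqslant\frac{f(x_1)-f(x^*)}{cT}.
\]
\item (Geodesically convex case) When $f$ is geodesically convex on $A$,
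\[
f(x_T)-f(x^*)\leqslant\frac{d_A^2}{c\,(T+3)}.
\]
\end{enumerate}
\end{theorem}

\subsection{An Example at the Threshold}

The condition $\kappa<1$ cannot be relaxed to $\kappa\leqslant1$.

\begin{example}
Take $\M=\mathbb R$, $f(x)=1-\cos x$, $A=[0,\pi/2]$ and $x^*=0$. Then $L_f=G=1$, and $f$ is convex on $A$. Fix $\eta\in(0,1)$, let $\varphi_t$ be the identity, and let $R^t_x(u)=x+u+u^2/\eta$. Assumption~\ref{asp:R} holds with $r=1$ and $L_\Phi=2/\eta$, so $\kappa=1$. Since $R^t_x(-\eta)=x$ and $f'(\pi/2)=1$, the iteration started at $x_0=\pi/2$ never moves. The gradient and the objective error remain equal to $1$.
\end{example}

\subsection{The Stochastic Algorithm}

SRMD uses a random vector $\nabla f(x_t,\xi_t)\in\Tan_{x_t}\M$ in place of the gradient:
\begin{equation}\label{eq:srmd}
x_{t+1}=\hat R^t_{x_t}\big(-\eta\nabla f(x_t,\xi_t)\big).
\end{equation}
As in \cite{JST}, the oracle satisfies
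\begin{equation}\label{eq:oracle}
\begin{gathered}
\E[\nabla f(x_t,\xi_t)\mid x_t]=\nabla f(x_t),\qquad \|\nabla f(x_t,\xi_t)\|\leqslant G,\\
\E\big[\|\nabla f(x_t,\xi_t)-\nabla f(x_t)\|^2\mid x_t\big]\leqslant\sigma^2 .
\end{gathered}
\end{equation}
These relations and Assumption~\ref{asp:A} are understood almost surely. The noise enters our bounds only through the number $\nu\geqslant0$ defined by
\[
\nu^2=\frac{\sigma^2}{1-\kappa^2}\Big(\kappa^2+\frac{\lambda}{1-\lambda}\Big).
\]

\begin{theorem}[Rates for SRMD]\label{thm:srmd}
Let Assumptions~\ref{asp:R}--\ref{asp:G}, \eqref{eq:eta} and \eqref{eq:oracle} hold. The iterates \eqref{eq:srmd} satisfy the following bounds.
\begin{enumerate}
\item (Nonconvex case)
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\leqslant\frac{\E f(x_1)-f(x^*)}{cT}+\nu^2 .
\]
\item (Geodesically convex case) When $f$ is geodesically convex on $A$,
\[
\E f(x_T)-f(x^*)\leqslant\frac{d_A^2}{c\,(T+3)}+d_A\,\nu .
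\]
\end{enumerate}
\end{theorem}

The two theorems contain the results of \cite{JST}, over the whole range of step sizes allowed there.

\begin{corollary}[Theorems 1 and 2 of \cite{JST}]\label{cor:jst}
Let Assumptions~\ref{asp:R}--\ref{asp:G} hold, and put $C=L_\Phi G/2+L_f+L_fL_\Phi^2$. In each part below, the second bound assumes that $f$ is geodesically convex on $A$.
\begin{enumerate}
\item For fixed $0<\eta<\min\{1/C,\,2/G,\,r/G\}$, RMD satisfies
\[
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2=\bigO\Big(\frac1T\Big),\qquad f(x_T)-f(x^*)=\bigO\Big(\frac1T\Big).
\]
\item For $0<\eta<\min\{1/(2C),\,2/G,\,r/G\}$, SRMD with the oracle \eqref{eq:oracle} satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2=\bigO\Big(\frac1{\eta T}+\eta\sigma^2\Big),\qquad
\E f(x_T)-f(x^*)=\bigO\Big(\frac1{\eta T}+\eta^2T\sigma^2\Big),
\]
with constants depending only on $L_f$, $L_\Phi$, $G$ and $d_A$. The first bound is $\bigO(T^{-1/2})$ for $\eta\propto T^{-1/2}$, and the second is $\bigO(T^{-1/3})$ for $\eta\propto T^{-2/3}$.
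\end{enumerate}
\end{corollary}

\section{Convergence Analysis}\label{sec:proof}

The geometry enters through two standard Taylor bounds; compare \cite[Section~4]{JST} and \cite[Corollary~10.54]{Bou}. We include their common proof.

\begin{lemma}\label{lem:taylor}
Let $R$ be $L_\Phi$-regular within radius $r$, and let $f$ be $L_f$-smooth. For $u,v\in\Tan_x\M$ with $\|u\|\leqslant r$,
\begin{align}
\|\Phi_x(u)-u\|&\leqslant\frac{L_\Phi}{2}\|u\|^2,\label{eq:taylorR}\\
f(\Exp_x(v))&\leqslant f(x)+\langle\nabla f(x),v\rangle+\frac{L_f}{2}\|v\|^2.\label{eq:taylorf}
\end{align}
\end{lemma}

\begin{proof}
If $h'$ is $K$-Lipschitz on $[0,1]$, integration gives $\|h(1)-h(0)-h'(0)\|\leqslant K/2$. For \eqref{eq:taylorR}, take $h(s)=\Phi_x(su)$, for which $h(0)=0$, $h'(0)=u$ and $K=L_\Phi\|u\|^2$. For \eqref{eq:taylorf}, take $h=f\circ\gamma$ with $\gamma(s)=\Exp_x(sv)$, so that $h'=\langle\nabla f(\gamma),\dot\gamma\rangle$. Since $\dot\gamma$ is parallel and short arcs of $\gamma$ are minimizing, Definition~\ref{def:smooth} gives the Lipschitz constant $K=L_f\|v\|^2$ locally, and hence on $[0,1]$.
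\end{proof}

We now complete the square in the presence of noise. To include the gradient at the last iterate, define the auxiliary point $x_{T+1}=\Exp_{x_T}(-\eta\nabla f(x_T))$, which need not lie in $A$. Write $\Delta_t=\E f(x_t)-f(x^*)\geqslant0$.

\begin{lemma}\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:srmd}, for $1\leqslant t\leqslant T$,
\begin{equation}\label{eq:step}
\Delta_{t+1}\leqslant\Delta_t-c\,\big(\E\|\nabla f(x_t)\|^2-\nu^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $g=\nabla f(x_t)$. For $t<T$, write $\nabla f(x_t,\xi_t)=g+n$. The vector $u=-\eta(g+n)$ has norm at most $\eta G\leqslant r$, so \eqref{eq:taylorR} shows that
\[
x_{t+1}=\Exp_{x_t}\big(-\eta(g+e+n)\big)\quad\text{with}\quad
\|e\|\leqslant\frac{\eta L_\Phi}{2}\|g+n\|^2\leqslant\kappa\|g+n\|.
\]
For $t=T$ the same holds with $e=n=0$. Convexity of the squared norm gives $\|p+n\|^2\leqslant\|p\|^2/\lambda+\|n\|^2/(1-\lambda)$. Using \eqref{eq:taylorf} and then this inequality with $p=g+e$, we obtain
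\begin{align*}
\frac2\eta\big(f(x_{t+1})-f(x_t)\big)
&\leqslant\lambda\|g+e+n\|^2-2\langle g,g+e+n\rangle\\
&\leqslant\|g+e\|^2-2\langle g,g+e\rangle-2\langle g,n\rangle+\frac{\lambda}{1-\lambda}\|n\|^2\\
&=\|e\|^2-\|g\|^2-2\langle g,n\rangle+\frac{\lambda}{1-\lambda}\|n\|^2 .
\end{align*}
By \eqref{eq:oracle}, $\E\langle g,n\rangle=0$ and $\E\|n\|^2\leqslant\sigma^2$, and therefore $\E\|e\|^2\leqslant\kappa^2(\E\|g\|^2+\sigma^2)$. The last line thus has expectation at most $-(1-\kappa^2)(\E\|g\|^2-\nu^2)$, which is \eqref{eq:step}.
\end{proof}

All four rates follow from this inequality.

\begin{proof}[Proof of Theorems~\ref{thm:rmd} and~\ref{thm:srmd}]
By Assumption~\ref{asp:G}, the exact gradient satisfies \eqref{eq:oracle} with $\sigma=0$, and then $\nu=0$. It is therefore enough to prove Theorem~\ref{thm:srmd}.

\textbf{Nonconvex case:} Sum \eqref{eq:step} over $t=1,\dots,T$, use $\Delta_{T+1}\geqslant0$, and divide by $cT$.

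\textbf{Geodesically convex case:} We may assume $d_A>0$. Every $x\in A$ is joined to $x^*$ by a minimizing geodesic of length at most $d_A$, and along it we find
\begin{equation}\label{eq:gap}
f(x)-f(x^*)\leqslant\frac{L_fd_A^2}{2},\qquad f(x)-f(x^*)\leqslant d_A\|\nabla f(x)\|.
\end{equation}
The first bound is \eqref{eq:taylorf} at $x^*$, where the gradient vanishes. The second follows by differentiating the inequality of Definition~\ref{def:convex} at the endpoint $x$.

Set $z_t=c\Delta_t/d_A^2$ and $\beta=c\nu/d_A$. By \eqref{eq:gap} and Jensen's inequality, $\Delta_t\leqslant L_fd_A^2/2$ and $\Delta_t^2\leqslant d_A^2\,\E\|\nabla f(x_t)\|^2$. Together with $cL_f\leqslant1/2$ and \eqref{eq:step}, this gives
\[
0\leqslant z_t\leqslant\frac14,\qquad z_{t+1}\leqslant z_t-z_t^2+\beta^2\qquad(1\leqslant t\leqslant T).
\]
We claim that $z_t\leqslant y_t:=\beta+1/(t+3)$ for $1\leqslant t\leqslant T$. This is clear if $t=1$ or $\beta\geqslant1/4$. If $\beta<1/4$, then $y_t\leqslant1/2$. As $z-z^2$ is increasing on $[0,1/2]$, the bound $z_t\leqslant y_t$ implies
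\[
z_{t+1}\leqslant y_t-y_t^2+\beta^2\leqslant\beta+\frac1{t+3}-\frac1{(t+3)^2}\leqslant y_{t+1}.
\]
The claim follows by induction. Multiplying $z_T\leqslant y_T$ by $d_A^2/c$ gives the theorem.
\end{proof}

It remains to translate the bounds into the notation of \cite{JST}.

\begin{proof}[Proof of Corollary~\ref{cor:jst}]
Since $\kappa+\lambda\leqslant\eta C$, condition \eqref{eq:eta} holds in both parts. The first bound in \eqref{eq:gap} does not use convexity, so $\Delta_1\leqslant L_fd_A^2/2$. Part~1 is now immediate from Theorem~\ref{thm:rmd}. In part~2 we have $\kappa,\lambda<1/2$, whence
\[
c\geqslant\frac{3\eta}{8},\qquad
\nu^2\leqslant\frac43\Big(\frac\kappa2+2\lambda\Big)\sigma^2=\frac{L_\Phi G+8L_f}{3}\,\eta\sigma^2 .
\]
Theorem~\ref{thm:srmd} then yields the bounds $\bigO(1/(\eta T)+\eta\sigma^2)$ and $\bigO(1/(\eta T)+\sigma\sqrt\eta)$. Finally, $2\sigma\sqrt\eta\leqslant1/(\eta T)+\eta^2T\sigma^2$ by the inequality of arithmetic and geometric means.
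\end{proof}

\begin{remark}
The theorems of \cite{JST} leave their constants unspecified. The deterministic proof there produces the descent coefficient $\eta(1-\eta C)$ in place of $c$. Since $c\geqslant\eta(1-\kappa)/2\geqslant\eta(1-\eta C)/2$, completing the square loses at most a factor of two in this coefficient. On the other hand, $c$ stays positive throughout the larger range \eqref{eq:eta}.
\end{remark}

\section{Conclusion}\label{sec:con}

A step of RMD is a geodesic step whose direction has relative error at most $\kappa=\eta L_\Phi G/2$. When $\kappa<1$, completing a square absorbs this error, and the resulting inequality \eqref{eq:step} yields all the rates of \cite{JST}. The reparameterization is used only through this error bound, and convexity is used only through $f(x)-f(x^*)\leqslant d_A\|\nabla f(x)\|$.

For the same reason, the analysis cannot show that one reparameterization is better than the exponential map. It would be useful to find conditions under which a well-chosen $\varphi_t$ provably improves the constants, as a well-chosen potential does for Euclidean Mirror Descent.

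\end{document}
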